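\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\MSF}{\mathrm{MSF}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Ex}{\mathbb{E}}

\title{MST in Three Rounds of Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a \emph{Minimum Spanning Tree} (MST) can be computed in three rounds of
the congested clique with private randomness, with high probability, and in four
rounds deterministically. The model is the usual one: weights and messages have
$O(\log n)$ bits, and local computation is unrestricted.

The $O(1)$-round algorithms of Jurdzi\'nski and Nowicki [SODA 2018] and Nowicki
[STOC 2021] reduce MST to many instances of connectivity and make repeated use of a
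16-round routing scheme. We use neither the reduction nor the scheme. We classify
edges by their positions in the sorted adjacency lists of their endpoints, and filter
all classes simultaneously.

Robinson [PODC 2023] proved that one round requires messages of $\Omega(\log^3 n)$
bits, so three rounds is within one of the optimum. He also asked how rounds trade off
against message size. We show that two rounds suffice with shared randomness and
$O(\log^{3/2} n)$-bit messages, with probability $1-o(1)$. We also show that one-bit
messages suffice for a deterministic $O(1)$-round algorithm, if each node has to
output only its incident tree edges. Whether two rounds suffice with $O(\log n)$-bit
messages remains open.
\end{abstract}

\section{Introduction}

In the congested clique, $n$ nodes compute in synchronous rounds. They are the
vertices of an input graph, and each starts with the list of its own edges. In one
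round a node may send a separate message to every other node, adjacent or not. The
limit on the length of a message is called the \emph{bandwidth}, and it is normally
$O(\log n)$ bits.

Distances play no role in this model, so the complexity of a problem reflects only
how much information has to be moved and how adaptively. For MST the number of rounds
is known to be constant. This leaves two questions: what is the constant, and how much
bandwidth is needed to attain a constant?

\subsection{Related work}

Lotker et al.~\cite{LPPP} introduced the model and gave a deterministic MST algorithm
with $O(\log\log n)$ rounds; Korhonen~\cite{Kor} gave another. Randomized algorithms
brought this down to $O(\log\log\log n)$~\cite{HPPSS}, to $O(\log^* n)$~\cite{GP},
and, in the work of Jurdzi\'nski and Nowicki~\cite{JN}, to $O(1)$. The strongest
earlier result is Nowicki's deterministic $O(1)$-round algorithm~\cite{Now}. Both
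constant-round algorithms use bandwidth $\Theta(\log n)$. Both make several calls to
Lenzen's routing scheme~\cite{Len}, a single execution of which takes 16 rounds.

Robinson~\cite{Rob} showed that a one-round MST algorithm with success probability
$3/4$ needs bandwidth $\Omega(\log^3 n)$. This holds even with shared randomness, and
even if each tree edge is output by just one endpoint. His Open Problem~1 asks whether
two rounds suffice with bandwidth $O(\log n)$, or whether there is a trade-off between
rounds and bandwidth. The total number of bits per link was studied in~\cite{JN17},
where it is observed that $\Omega(\log n)$ bits are necessary if every node outputs
the whole forest.

For the unweighted spanning forest problem, Holm et al.~\cite{HKTZZ} gave a four-round
algorithm in a MapReduce-like model. It runs with linear memory under a conjecture on
$k$-out sampling, which Chen and Chen~\cite{CC} recently proved. That algorithm does
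not handle weights.

\subsection{Our results}

In all statements, weights have $O(\log n)$ bits and local computation is
unrestricted. For a disconnected graph, MST means minimum spanning forest. The main
result is the following.

\begin{theorem}\label{t:three}
There is a three-round congested clique algorithm with bandwidth $O(\log n)$ and
private randomness after which every node knows the MST, with probability
$1-n^{-\Omega(\log n)}$. Otherwise all nodes report failure.
\end{theorem}

Together with~\cite{Rob}, this shows that the randomized round complexity of MST is
two or three. One more round removes the randomness.

\begin{theorem}\label{t:four}
There is a deterministic four-round congested clique algorithm with bandwidth
$O(\log n)$ after which every node knows the MST.
\end{theorem}

The next two theorems concern the trade-off between rounds and bandwidth.

\begin{theorem}\label{t:two}
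With shared randomness, every node can learn the MST in two rounds
\begin{enumerate}
\item[(a)] with bandwidth $O(\log^{3/2} n)$ and probability
$1-2^{-\Omega(\sqrt{\log n})}$;
\item[(b)] with bandwidth $O(\log^{5/3} n)$ and probability $1-n^{-c}$, for any
constant $c$.
\end{enumerate}
\end{theorem}

Both bandwidths are $o(\log^3 n)$, so the number of rounds in Theorem~\ref{t:two} is
optimal by~\cite{Rob}.

\begin{theorem}\label{t:bit}
There is a deterministic $O(1)$-round congested clique algorithm with bandwidth one
bit after which every node knows its incident MST edges.
\end{theorem}

This lowers the bandwidth of~\cite{JN,Now} by a factor $\Theta(\log n)$. By the
observation from~\cite{JN17} quoted above, the nodes cannot all learn the whole tree
here. The algorithm exchanges $O(n^2)$ bits, although the input may have
$\Theta(n^2\log n)$ bits.

We do not settle the case of two rounds and bandwidth $O(\log n)$. We also make no
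attempt to optimize the constants hidden in the $O$-notation, and they are large.

\subsection{Preliminaries}

We write $[p]=\{1,\dots,p\}$, and $\log$ is the binary logarithm. We assume that $n$
exceeds a suitable constant, since the theorems are trivial for bounded $n$. A
\emph{word} is a string of $O(\log n)$ bits, long enough for an edge and its weight.

As in~\cite{JN}, we use $O(n)$ \emph{auxiliary nodes} that have no input. Every real
node hosts $O(1)$ of them and concatenates their messages. This multiplies the
bandwidth by a constant and adds no rounds. A \emph{team} is a set of auxiliary nodes
that all receive the same messages. Its members compute the same results, so they can
divide a list among themselves without communicating.

\subsubsection{Graph problems in the congested clique model}

The input is a simple graph $G=(V,E)$ with $V=[n]$ and weights $w$. Node $v$ knows
$n$, its neighbours and the weights of its edges. We append to each weight the two
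endpoints of the edge, which makes the weights distinct. Every $H\subseteq E$ then has
a unique minimum spanning forest $\MSF(H)$. We put $T=\MSF(E)$.

We use the \emph{cycle rule}: an edge $e\in H$ lies outside $\MSF(H)$ if and only if
its endpoints are joined by a walk in $H$ whose edges are all lighter than $e$. In
particular $T\cap H\subseteq\MSF(H)$, and $\MSF(H)=T$ whenever $T\subseteq H$.

\subsubsection{Graph terminology}

An edge has \emph{rank} $r$ at $v$ if it is the $r$th lightest edge incident to $v$.
Let $E_i(v)$ be the set of edges whose rank at $v$ lies in $[2^i,2^{i+1})$. If
$uv\in E_i(u)\cap E_j(v)$, then the \emph{level} of $uv$ is $\min\{i,j\}$. Levels are
smaller than $\log n$.

For $i\ge1$, let $V_i$ be the set of vertices of degree at least $2^i$. For
$v\in V_i$ we define:
\begin{itemize}
\item $S_i(v)$, the set of the $2^{i-1}$ neighbours joined to $v$ by edges of
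$E_{i-1}(v)$;
\item $\tau_i(v)$, the largest weight in $E_{i-1}(v)$.
\end{itemize}
Then
\begin{equation}\label{e:level}
uv\text{ has level at least }i\iff u,v\in V_i\text{ and }
w(uv)>\max\{\tau_i(u),\tau_i(v)\}.
\end{equation}
Let $\prec_i$ be the order on $V_i$ by increasing $\tau_i$, with ties broken by
identifiers. A vertex $v\in V_i$ is an \emph{$i$-root} of $A\subseteq E$ if no vertex
$u\prec_i v$ can be reached from $v$ along edges of $A$ of weight at most $\tau_i(v)$.
We call a set with few $i$-roots a \emph{skeleton} for level $i$.

\section{High-level description of our solution}

The aim is to broadcast, in the last round, $O(n)$ edges that include $T$. Each level
is treated separately, and no level waits for another.

\paragraph{Filtering.}
A node that holds a subgraph may discard everything outside the minimum spanning
forest of that subgraph. This is the filtering step of Lattanzi et al.~\cite{LMSV},
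also used in~\cite{Kor,Now}. Alone it gains little here, because a node receives
$O(n)$ edges and may have to keep $n-1$. If the node also holds a skeleton with $b$
roots, however, then at most $b$ edges of level $i$ survive.

\paragraph{Skeletons.}
Two edges per vertex are enough for a skeleton with about $n/2^i$ roots. Our
construction is a weighted version of the two-stage edge selection of Jurdzi\'nski and
Nowicki~\cite{JN17,JN}, which places vertices of large degree in large components.
Nowicki~\cite{Now} combined that selection with a split into size classes to compute
unweighted spanning forests. Using ranks in place of degrees lets us treat weights
directly.

\paragraph{Thinning.}
A vertex has up to $2^i$ edges in $E_i(v)$. Sending them to $2^i$ different filters
could leave about $n$ survivors on each of the $\log n$ levels, which is too many. So,
while the skeletons are being built, we cut the number of candidates by a factor of
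order $i^2$ and spread them evenly. The filters then leave $O(\sum_i n/i^2)=O(n)$
edges.

\paragraph{Other bandwidths.}
With shared randomness, skeletons can be chosen without communication. Longer messages
then replace thinning, and two rounds remain. With one-bit messages, the obstacle is
that most weights can never be transmitted. We let each vertex discard its own edges
of large rank, using short names that tell it which of its neighbours are connected by
lighter edges.

\section{MST in three rounds}\label{s:three}

Theorems~\ref{t:three} and~\ref{t:four} follow from three lemmas, which are proved in
Sections~\ref{ss:filter}--\ref{ss:thin}. For $A,Q\subseteq E$, let $\Out_i(A,Q)$ be
the set of edges of level at least $i$ in $\MSF(A\cup Q)$. By~\eqref{e:level}, it can
be computed from $A$, $Q$ and the values $\tau_i$.

\begin{lemma}[Filtering]\label{l:filter}
Let $i\ge1$. The set $\Out_i(A,Q)$ contains every edge of $T\cap Q$ of level $i$. If
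$A$ has at most $b$ $i$-roots, then $|\Out_i(A,Q)|\le b$.
\end{lemma}

In the next two lemmas $i$ ranges over $20\le i<\log n$, the bandwidth is
$O(\log n)$, and
\[
b_i=\lceil 12n/2^i+\log^2 n\rceil,\qquad p_i=\lceil 8\cdot 2^i/i^2\rceil .
\]

\begin{lemma}[Skeletons]\label{l:skeleton}
For all $i$ simultaneously, every vertex can select at most two incident edges so that
the set $A_i$ of edges selected for level $i$ has at most $b_i$ $i$-roots. This takes
two rounds deterministically. With private randomness it takes one round and fails
with probability $n^{-\Omega(\log n)}$.
\end{lemma}

\begin{lemma}[Thinning]\label{l:thin}
There are $O(n)$ auxiliary nodes, called helpers and each assigned to one level, that
can compute lists of edges of $G$ such that
\begin{enumerate}
\item[(a)] every edge of $T$ of level $i$ is on the list of some helper of level $i$;
\item[(b)] the list of each helper of level $i$ has at most $p_i$ entries.
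\end{enumerate}
This takes two rounds deterministically. With private randomness it takes one round;
then (a) always holds and (b) fails with probability $n^{-\Omega(\log n)}$.
\end{lemma}

\begin{algorithm}[ht]
\caption{MST}\label{a:mst}
For every $20\le i<\log n$ and $j\in[p_i]$ there is a \emph{filter team} $(i,j)$ with
$b_i$ members.
\begin{enumerate}
\item Run the algorithms of Lemmas~\ref{l:skeleton} and~\ref{l:thin} in parallel.
\item (One round.) Every member of team $(i,j)$ receives
\begin{itemize}
\item from each vertex $v$, the edges it selected for $A_i$, and $\tau_i(v)$ if
$v\in V_i$;
\item from each helper of level $i$, the $j$th entry of its list, if there is one.
\end{itemize}
Let $Q_{i,j}$ be the set of these entries. The team computes $\Out_i(A_i,Q_{i,j})$.
\item (One round.) The $q$th member of team $(i,j)$ broadcasts the $q$th lightest edge
of $\Out_i(A_i,Q_{i,j})$, if there is one. Every vertex broadcasts its edges of rank
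below $2^{20}$. A helper with more than $p_i$ entries, or a team member with more than
$b_i$ output edges, broadcasts ``failure''.
\item If nobody reported failure, output the minimum spanning forest of the broadcast
edges.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorems~\ref{t:three} and~\ref{t:four}]
Algorithm~\ref{a:mst} takes three rounds with the randomized version of Step~1 and
four with the deterministic version. Since $p_i\le 9\cdot2^i/i^2$ and
$\sum_{i<\log n}2^i/i^2=O(n/\log^2 n)$, the filter teams have
\[
\sum_i p_ib_i=O\Big(\sum_i \frac{n}{i^2}+\log^2 n\sum_i\frac{2^i}{i^2}\Big)=O(n)
\]
members in total. In Steps~2 and~3, any two real or auxiliary nodes exchange $O(1)$
words. So the bandwidth is $O(\log n)$.

Suppose that nobody reports failure, and let $e\in T$ have level $i$. If $i<20$, an
endpoint broadcasts $e$. Otherwise $e\in Q_{i,j}$ for some $j$ by
Lemma~\ref{l:thin}(a). Then $e\in\Out_i(A_i,Q_{i,j})$ by Lemma~\ref{l:filter}, and
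again $e$ is broadcast. Thus every node outputs $T$.

If the size bounds of Lemmas~\ref{l:skeleton} and~\ref{l:thin} hold, then by
Lemma~\ref{l:filter} nobody reports failure. They hold with probability
$1-n^{-\Omega(\log n)}$ in the randomized version, and always in the deterministic
one.
\end{proof}

\subsection{Filtering: Proof of Lemma~\ref{l:filter}}\label{ss:filter}

The first claim follows from the cycle rule. For the second, we show by induction
along $\prec_i$ that every $v\in V_i$ is joined to some $i$-root $\rho(v)$ by edges of
$A$ of weight at most $\tau_i(v)$. For a root take $\rho(v)=v$. Any other $v$ reaches
some $u\prec_i v$ along such edges, and we can take $\rho(v)=\rho(u)$ because
$\tau_i(u)\le\tau_i(v)$.

Form a multigraph on the roots with an edge $\rho(u)\rho(v)$ for every
$uv\in\Out_i(A,Q)$. If it has more than $b$ edges, it contains a cycle, possibly of
length one or two. Let $e=uv$ be the heaviest edge represented on this cycle.
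By~\eqref{e:level}, every other edge $u'v'$ on the cycle extends to a walk from
$\rho(u')$ to $\rho(v')$ with weights at most $w(u'v')<w(e)$. Also
by~\eqref{e:level}, the walks from $u$ to $\rho(u)$ and from $v$ to $\rho(v)$ use only
edges lighter than $e$. Together these walks join $u$ to $v$ in $A\cup Q$. By the
cycle rule $e\notin\MSF(A\cup Q)$, a contradiction. \qed

\subsection{Skeletons: Proof of Lemma~\ref{l:skeleton}}

In the first round, every $v\in V_i$ sends $(i,\tau_i(v))$ to the members of $S_i(v)$.
For fixed $v$ the sets $S_i(v)$ are disjoint, so each link carries $O(1)$ words for
all levels together. A vertex $u$ that receives messages of level $i$ lets $f_i(u)$ be
the $\prec_i$-first of their senders, and selects the edge from $u$ to $f_i(u)$. The
sets
\[
W_i(v)=\{u: f_i(u)=v\}\subseteq S_i(v),\qquad v\in V_i,
\]
are pairwise disjoint.

In addition, every $v\in V_i$ selects an edge $va$ with $a\in S_i(v)$, in a way
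described below. If $a\notin W_i(v)$, then $f_i(a)\prec_i v$, and both edges of the
walk $v,a,f_i(a)$ have weight at most $\tau_i(v)$. In that case $v$ is not an
$i$-root.

In the randomized version, $v$ picks $a$ uniformly at random. The events
$a\in W_i(v)$ are independent for different $v$, and the expected number that occur is
$\sum_v|W_i(v)|/2^{i-1}\le 2n/2^i$. A sum $X$ of independent indicators satisfies the
Chernoff bound $\Pr[X\ge t]\le2^{-t}$ for $t\ge6\,\Ex X$. So there are more than $b_i$
roots with probability at most $2^{-\log^2 n}$. A union bound over the levels
completes this case.

In the deterministic version there is a second round, in which every $u\in S_i(v)$
tells $v$ whether $f_i(u)=v$. Then $v$ picks $a\notin W_i(v)$ if it can. Every root
now satisfies $W_i(v)=S_i(v)$, so there are at most $n/2^{i-1}\le b_i$ roots. \qed

\subsection{Thinning: Proof of Lemma~\ref{l:thin}}\label{ss:thin}

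Fix a level $i\ge20$ and put
\[
D=2^i,\qquad \gamma=i^4,\qquad R=\Big\lceil \frac{\log^{10}n}{D}\Big\rceil,\qquad
M=RD,\qquad t=\Big\lceil\frac{n}{i^2M}\Big\rceil .
\]
Note that $D\ge4\gamma$, $\gamma\le\log^4n$ and $\log^{10}n\le M\le D+\log^{10}n$. The
helpers of level $i$ form $M$ teams of size $t$. Over all levels there are at most
$\sum_i(n/i^2+2^i+\log^{10}n)=O(n)$ helpers.

Team $h$ will be associated with a small set $Z_h$ of vertices. It will receive only
edges $vu$ for which $u$ and a lighter neighbour of $v$ both lie in $Z_h$. This allows
it to discard all but $2|Z_h|$ of them.

\begin{fact}\label{f:sets}
There are sets $Z_1,\dots,Z_M\subseteq V$ with the following properties.
\begin{enumerate}
\item[(i)] $|Z_h|\le2n/\gamma$ for all $h$.
\item[(ii)] For every $u\in V$ and every $S\subseteq V\setminus\{u\}$ of size
$\gamma$, at least $M/(2\gamma)$ of the sets contain $u$ and intersect $S$.
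\item[(iii)] Any two distinct vertices lie together in at most $2M/\gamma^2$ of the
sets.
\end{enumerate}
\end{fact}
\begin{proof}
Put each vertex in each set independently with probability $1/\gamma$. The quantities
in (i) and (iii) have means $n/\gamma$ and $M/\gamma^2$. The one in (ii) has mean at
least $(1-1/e)M/\gamma$. By Chernoff bounds, the probability that some condition is
violated is at most
\[
Me^{-\Omega(n/\gamma)}+n^{\gamma+1}e^{-\Omega(M/\gamma)}+n^2e^{-\Omega(M/\gamma^2)}.
\]
This is $o(1)$, because $M\ge\gamma^2\log^2n$.
\end{proof}

The sets depend only on $n$ and $i$. All nodes use the lexicographically first such
family, which they find locally by exhaustive search.

\begin{fact}\label{f:assign}
Every $v\in V_i$ can assign each edge $vu\in E_i(v)$ to $R$ distinct teams $h$ with
$u\in Z_h$ and $Z_h\cap S_i(v)\ne\emptyset$, so that no team gets more than $33$ edges
from $v$.
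\end{fact}
\begin{proof}
Let $U=\{u:vu\in E_i(v)\}$, so $|U|\le D$. Call $h$ \emph{suitable} for $u\in U$ if
\[
u\in Z_h,\qquad Z_h\cap S_i(v)\ne\emptyset,\qquad |Z_h\cap U|\le1+8D/\gamma .
\]
We have $u\notin S_i(v)$ and $|S_i(v)|\ge\gamma$. So by (ii), at least $M/(2\gamma)$
teams satisfy the first two conditions. By (iii), the sum of $|Z_h\cap U|-1$ over the
teams with $u\in Z_h$ is at most $2MD/\gamma^2$. Hence at most $M/(4\gamma)$ of these
teams violate the third condition, and at least $M/(4\gamma)$ are suitable for $u$.

Let each $u\in U$ spread $R$ units of flow evenly over its suitable teams. Each pair
$(u,h)$ carries at most $4\gamma R/M=4\gamma/D\le1$. Each team receives at most
$(1+8D/\gamma)\cdot4\gamma/D\le33$. By the integrality theorem for flows, there is an
integral flow with supply $R$ at each $u$, capacity $1$ on suitable pairs, and
capacity $33$ at teams. This flow is the required assignment.
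\end{proof}

\paragraph{Discarding copies.}
Vertex $v$ numbers the $R$ copies of each edge from $1$ to $R$. In the first round it
sends each copy, with its number, to all members of the assigned team $h$. It also
sends them one vertex $a_h(v)\in Z_h\cap S_i(v)$. This is $O(1)$ words per helper.

Team $h$ builds a multigraph on $Z_h$. A copy of $vu$ sent by $v$ becomes an
undirected \emph{arc} between $a_h(v)$ and $u$, of weight $w(vu)$. The arc stands for
the walk $a_h(v),v,u$ in $G$, whose heavier edge is $vu$. The team \emph{discards} a
copy if the ends of its arc are connected by arcs of strictly smaller weight, and
\emph{keeps} it otherwise.

If a copy of $vu$ sent by $v$ is discarded, then $v$ is joined to $u$, through
$a_h(v)$, by edges lighter than $vu$. So all copies of edges of $T$ are kept.

To count the kept copies, insert the arcs in order of weight. Each weight occurs on at
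most two arcs, one from each endpoint of the edge. Each weight that occurs on a kept
arc decreases the number of components. Therefore a team keeps at most
$2|Z_h|\le4n/\gamma$ copies.

\paragraph{Choosing one copy of each edge.}
Split $V$ into at most $\lceil\sqrt n\rceil$ fixed blocks of size at most
$\lceil\sqrt n\rceil$. A \emph{marking} assigns a number $r_B\in[R]$ to every block
$B$. A copy is \emph{marked} if it has number $r_B$, where $B$ is the block of its
sender. A marking is \emph{good} if every team has at most $8n/(\gamma R)$ copies that
are both kept and marked.

Given a marking, each team divides these copies evenly among its $t$ members. This
defines the lists. An edge of $T$ of level $i$ lies in $E_i(v)$ for some endpoint $v$.
One of the copies sent by $v$ is marked, and that copy is kept. This proves (a). If
the marking is good, each list has length at most
\[
\Big\lceil\frac{8n}{\gamma Rt}\Big\rceil\le
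\Big\lceil\frac{8i^2M}{\gamma R}\Big\rceil=p_i ,
\]
which is (b).

It remains to find a good marking. If $R=1$, the only marking is good. So let $R>1$,
which implies $R\le M\le2\log^{10}n$. Let $c(h,B,r)$ be the number of kept copies at
team $h$ that have number $r$ and come from block $B$. Then
$c(h,B,r)\le33\lceil\sqrt n\rceil$. For a uniformly random marking,
$\sum_Bc(h,B,r_B)$ is a sum of independent terms, and its mean is at most
$4n/(\gamma R)$. By Hoeffding's inequality and a union bound, the marking fails to be
good with probability at most
\[
M\exp\Big(-\Omega\Big(\frac{(n/(\gamma R))^2}{n^{3/2}}\Big)\Big)\le e^{-n^{1/3}} .
\]

In the randomized version, the first vertex of each block $B$ picks $r_B$ and sends it
to the helpers of level $i$ in the first round.

In the deterministic version, team $h$ knows its at most
$R\lceil\sqrt n\rceil\le t$ numbers $c(h,B,r)$ after the first round. In the second
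round it broadcasts them, one per member. A good marking exists by the estimate above,
and all helpers take the lexicographically first one. \qed

\section{MST in two rounds}

To save a round we choose the skeletons without communication, by min-wise
hashing~\cite{BCFM}. A related bound for unweighted graphs is due to Ghaffari, Nowicki
and Thorup~\cite{GNT}: two random edges per vertex leave $O(n/\delta)$ components,
where $\delta$ is the minimum degree.

\begin{lemma}\label{l:minhash}
Let $i,k\ge1$ be integers and let $y\ge2$. Let $\pi_1,\dots,\pi_{2k+2}$ be independent
uniformly random permutations of $[n]$. Suppose that for every $j$, each $v\in V_i$
selects the edge to the vertex of $S_i(v)$ that minimizes $\pi_j$. With probability at
least $1-e^{-yk/4}$, the set of selected edges has at most $10yn/2^i$ $i$-roots.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:two}]
Let $y\ge2$ and $k=\lceil\sqrt{y\log n}\,\rceil$. For every level $i$ with $2^i>k$, we
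use the skeleton $A_i$ of Lemma~\ref{l:minhash} and $\lceil2^i/k\rceil$ teams, each
with $\lceil10yn/(2^ik)\rceil$ members. The total number of members is at most
\[
\sum_i\frac{2^{i+1}}{k}\Big(\frac{10yn}{2^ik}+1\Big)
\le\frac{20yn\log n}{k^2}+4n=O(n).
\]

In the first round, every $v\in V_i$ sends $\tau_i(v)$ and its skeleton edges to all
teams of level $i$. It also distributes $E_i(v)$ over these teams, at most $k$ edges
to each. A team computes $\Out_i(A_i,Q)$, where $Q$ is the set of edges distributed to
it. In the second round it broadcasts this set, at most $k$ edges per member. Every
vertex also broadcasts its $2k$ lightest edges, which covers the levels with
$2^i\le k$.

By Lemmas~\ref{l:filter} and~\ref{l:minhash}, with probability at least
$1-e^{-yk/4}\log n$ all outputs fit and all of $T$ is broadcast. The bandwidth is
$O(k\log n)$. Taking $y=2$ gives (a). Taking $y=C\log^{1/3}n$ for a large constant $C$
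gives $yk\ge C^{3/2}\log n$ and $k=O(\log^{2/3}n)$, which is (b).
\end{proof}

\subsection{Skeletons without communication: Proof of Lemma~\ref{l:minhash}}

Let $s=2^{i-1}$, $X_j(v)=\min_{u\in S_i(v)}\pi_j(u)$ and
$Y_j(v)=e^{-s(X_j(v)-1)/n}$. For integers $x\ge0$ we have
$\Pr[X_j(v)>x]\le e^{-sx/n}$. Taking $x=\lfloor(n/s)\ln(1/z)\rfloor+1$ gives
\begin{equation}\label{e:unif}
\Pr[Y_j(v)<z]\le z\qquad\text{for }0<z\le1 .
\end{equation}
Call $v$ \emph{$j$-new} if no $u\prec_i v$ has $X_j(u)=X_j(v)$. If $v$ is not $j$-new,
then it reaches such a $u$ through their common choice, along edges of weight at most
$\tau_i(v)$. So a root is $j$-new for every $j$.

Let $q_v$ be the probability that $v$ is $j$-new; it does not depend on $j$.
By~\eqref{e:unif},
\[
\Ex\big[Y_j(v)\cdot\mathbf 1\{v\text{ is $j$-new}\}\big]
\ge\int_0^{q_v}(q_v-z)\,dz=q_v^2/2 .
\]
The $j$-new vertices have distinct values of $X_j$. Their values of $Y_j$ therefore
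sum to at most $\sum_{x\ge0}e^{-sx/n}\le1+n/s\le2n/s$. It follows that
$\sum_vq_v^2\le4n/s$.

Call $v$ \emph{deep} if $Y_j(v)<e^{-y}$ for at least $k$ of the $2k$ indices $j\ge3$.
By~\eqref{e:unif}, this has probability at most $4^ke^{-yk}\le e^{-yk/4}$. Being
$1$-new, being $2$-new and being deep are independent events. So the expected number
of deep roots is at most $e^{-yk/4}\cdot4n/s$. By Markov's inequality, with
probability at least $1-e^{-yk/4}$ there are at most $4n/s\le2yn/s$ deep roots.

A root $v$ that is not deep has at least $k$ pairs $(j,X_j(v))$ with $j\ge3$ and
$X_j(v)\le yn/s+1$. No two roots share a pair, and there are at most $2k(yn/s+1)$ such
pairs. So at most $2(yn/s+1)\le3yn/s$ roots are not deep. The total is at most
$5yn/s=10yn/2^i$. \qed

\section{MST with one-bit messages}

In this section the bandwidth is one bit and all algorithms are deterministic. Let
$\sigma=\lceil n/\log n\rceil$. In $O(1)$ rounds a node can receive only $O(\sigma)$
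words. We first reduce the number of edges, and then the number of vertices.

\begin{lemma}\label{l:sparse}
In $O(1)$ rounds, every vertex can retain $O(\sigma)$ of its edges so that each edge
of $T$ is retained by at least one endpoint.
\end{lemma}

\begin{lemma}\label{l:contract}
Let $H$ be a simple graph on $[m]$, $m\le n$, with distinct $O(\log n)$-bit weights,
stored with $O(\sigma)$ edges per node. In $O(1)$ rounds one can compute a set
$F\subseteq\MSF(H)$ and a simple graph $H'$ on $[m']$, with $m'\le m$ and
$m'=O(m/\log^{1/6}n)$, such that $\MSF(H)=F\cup\MSF(H')$. Here edges are identified by
their weights. Both $F$ and $H'$ are stored with $O(\sigma)$ edges per node.
\end{lemma}

The proofs need routing and sorting at this bandwidth, which we obtain from standard
tools. A \emph{record} consists of $O(1)$ words.

\begin{lemma}\label{l:tools}
Each of the following takes $O(1)$ rounds, provided that every node starts and ends
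with $O(\sigma)$ records.
\begin{enumerate}
\item[(a)] A transfer whose sources, destinations and lengths are fixed in advance.
\item[(b)] Sorting the records across the nodes.
\item[(c)] Delivering every record to a destination written in it.
\item[(d)] Computing for every record the sum or minimum of a field over all records
with the same key, its position among them in the order of that field, and the
position of its key among the distinct keys.
\end{enumerate}
\end{lemma}

In particular, (d) lets records look up values in a distributed table.

\begin{proof}[Proof of Theorem~\ref{t:bit}]
Apply Lemma~\ref{l:sparse} and remove duplicate edges. Then apply
Lemma~\ref{l:contract} seven times. The remaining graph is simple and has
$O(n/\log^{7/6}n)\le\sigma$ vertices. Pad it with isolated vertices to $[\sigma]$, and
deliver the edges of vertex $v$ to node $v$. Run the algorithm of
Theorem~\ref{t:four} on the nodes $1,\dots,\sigma$. Each of its rounds is a transfer
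as in Lemma~\ref{l:tools}(a).

The resulting forest and the seven sets $F$ together form $T$. Every vertex looks up
which of its $O(\sigma)$ retained edges lie in $T$. It then sends one bit to each
neighbour, saying whether it found their edge in $T$.
\end{proof}

\subsection{Routing and sorting: Proof of Lemma~\ref{l:tools}}

(a) We use the oblivious routing of Dolev, Lenzen and Peled~\cite{DLP}. View each bit
as an edge of a bipartite multigraph between sources and destinations. The maximum
degree is $O(n)$, so by K\H{o}nig's theorem there is a proper edge colouring with
$O(n)$ colours. A bit of colour $\chi$ travels through node $1+(\chi\bmod n)$. In each
of the two hops, a link carries $O(1)$ bits.

(b) Leighton's Columnsort~\cite{Lei} sorts $N=rs$ keys whenever $s$ divides $r$ and
$r\ge2(s-1)^2$. It consists of fixed permutations and four passes, each of which sorts
fixed disjoint sets of at most $r$ positions. Pad the input so that $N=O(n\sigma)$ is
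a power of two. Let $s$ be the largest power of two with $2s^3\le N$, so that
$r=O(N^{2/3})$. Sort each of the sets by Columnsort again. This gives 16 passes on
sets of size $O(N^{4/9})=o(\sigma)$. In each pass we pack the sets into the nodes,
$O(\sigma)$ records per node, and move the records by (a).

(c) Let $K=O(\sigma)$ bound the number of records per destination. Each node adds $K$
dummy records addressed to itself. Sort by destination, with real records before
dummies, and keep the first $K$ records of each destination. They are recognized by a
comparison with the record $K$ positions earlier, using (a). Sort again with the kept
records first. The records for node $v$ now occupy positions $(v-1)K+1,\dots,vK$, and
(a) delivers them.

(d) After sorting by key and field, these are segmented prefix and suffix
computations, as in~\cite{GSZ}. Every node summarizes its records in $O(1)$ words. The
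summaries are combined, up and then down, along a fixed tree of depth two and degree
$\lceil\sqrt n\rceil$. \qed

\subsection{Short names}

Both remaining proofs use the following hitting set construction. It applies the
method of conditional expectations to a pairwise independent sample space, as
in~\cite{CPS}.

\begin{fact}\label{f:names}
Let $1\le D\le m\le n$, and suppose that some nodes $v\in[m]$ hold sets
$S_v\subseteq[m]$ of size $D$. In $O(1)$ rounds, each of them can compute an element
$z(v)\in S_v$ and a \emph{name} $\nu(v)\in[3m]$ such that
\begin{enumerate}
\item[(i)] $\nu(u)=\nu(v)$ implies $z(u)=z(v)$;
\item[(ii)] $\sum_v\sqrt{\nu(v)}=O(m\sqrt{m/D})$;
\item[(iii)] there are $O(m/D^{1/3})$ distinct names.
\end{enumerate}
Up to $\log n$ instances can be solved simultaneously.
\end{fact}
\begin{proof}
Fix a prime $p\in(m,2m]$. For a seed $(\alpha,\beta)\in\mathbb F_p^2$, let $\nu(v)$ be
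the least $x\in[p]$ with $\alpha+\beta x\in S_v$, and let $z(v)=\alpha+\beta\nu(v)$.
If there is no such $x$, let $\nu(v)=p+v$ and $z(v)=\min S_v$. Property (i) holds for
every seed.

For a uniform seed, the values $\alpha+\beta x$ are uniform and pairwise independent.
Chebyshev's inequality gives $\Pr[\nu(v)>x]\le p/(xD)$ for $x\in[p]$. Since
$\nu(v)\le2p$, it follows that $\Pr[\nu(v)>x]\le2p/(xD)$ for all real $x>0$. Thus
\[
\Ex\sqrt{\nu(v)}\le\int_0^\infty\min\Big\{1,\frac{2p}{Dx^2}\Big\}\,dx=2\sqrt{2p/D},
\]
and $\Phi=\sum_v\lceil\sqrt{\nu(v)}\,\rceil$ has mean $O(m\sqrt{m/D})$.

To find a seed on which $\Phi$ is at most its mean, start with the set of all
$p^2\le4n^2$ seeds. Split the current set into $\lceil\sqrt n\rceil$ nearly equal
parts, or into singletons if it is smaller than that. Every node computes its
contribution to the total of $\Phi$ over each part. By Lemma~\ref{l:tools}(d), all
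nodes learn the totals, and they continue with a part of least average. After five
iterations one seed remains, and it satisfies (ii). An instance uses $O(\sqrt n)$
records per node, so $\log n$ instances can run together.

For (iii), let $x=m/D^{1/3}$. At most $x$ distinct names are at most $x$, and at most
$\Phi/\sqrt x=O(x)$ nodes have a larger name.
\end{proof}

\subsection{Reducing the number of edges: Proof of Lemma~\ref{l:sparse}}

Call a level $i$ \emph{high} if $2^i\ge\sigma$. There are $O(\log\log n)$ high levels.
For each of them, apply Fact~\ref{f:names} to the sets $S_i(v)$, $v\in V_i$, and call
the resulting names $\nu_i(v)$. Vertex $v$ retains
\begin{itemize}
\item all edges of $E_i(v)$ for the levels $i$ that are not high;
\item for every high $i$ and every name, the lightest edge $vu\in E_i(v)$ of level $i$
such that $\nu_i(u)$ is that name, if there is one.
\end{itemize}
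There are fewer than $2\sigma$ edges of the first kind. By Fact~\ref{f:names}(iii),
there are $O(n\sigma^{-1/3}\log\log n)=o(\sigma)$ of the second.

Let $e=vu$ have level $i$, with $e\in E_i(v)$, and suppose that $v$ does not retain
$e$. Then there is a lighter edge $vu'$ of level $i$ with $\nu_i(u')=\nu_i(u)$. By
Fact~\ref{f:names}(i), some vertex $z$ lies in $S_i(u)\cap S_i(u')$.
By~\eqref{e:level}, $w(u'z)<w(vu')<w(e)$ and $w(uz)<w(e)$. The walk $v,u',z,u$ shows
that $e\notin T$.

It remains to give $v$ the information it needs. For every high $i$ and every
$vu\in E_i(v)$, it needs one bit saying whether $vu$ has level $i$, and if so the name
$\nu_i(u)$. We use a prefix-free code with $O(1+\log\nu)$ bits for the name $\nu$. Put
$x_i=\lceil\log n\rceil-i\ge1$, and note that $\sum_i2^ix_i=O(n)$. For every
$U\subseteq V_i$ with $|U|\le2^i$, concavity and Fact~\ref{f:names}(ii) give
\[
\sum_{u\in U}\log\nu_i(u)\le
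2^{i+1}\log\Big(1+2^{-i}\sum_{u\in V_i}\sqrt{\nu_i(u)}\Big)=O(2^ix_i).
\]
So $v$ needs only $O(n)$ bits altogether.

To deliver them, split $V$ into groups of $\lceil\log^2n\rceil$ consecutive vertices;
the last group may be smaller. For every group $B$, vertex $v$ writes a
\emph{request}. It contains the names of $v$ on the high levels. For each $u\in B$ in
turn, it also contains a number in unary: $x_i$ if $vu\in E_i(v)$ with $i$ high, and
$0$ otherwise. The requests of $v$ have $O(n)$ bits in total. Cut into pieces of
$\lceil\log n\rceil$ bits and given headers, they form $O(\sigma)$ records.

The key of a request is the unordered pair consisting of $B$ and the group of $v$.
Sort the records by key. A key has only $\log^{O(1)}n$ records, so they lie in at most
two consecutive nodes, and one fixed transfer brings them together. The node that
holds them sees the requests of both endpoints of every edge between the two groups.
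An edge $vu\in E_i(v)$ has level $i$ exactly when $vu\in E_j(u)$ for some $j\ge i$,
and such a $j$ is high if $i$ is. So this node can compute the \emph{reply} to each
request, namely the bits and names that $v$ needs for its edges into $B$.

The replies computed by one node may be much longer than the requests it holds. For
this reason the node first returns only the length of each reply. Every vertex pads
each request to at least the length of its reply, which keeps its total at $O(n)$
bits, and we repeat the sorting. A key still has $\log^{O(1)}n$ records. Now every
node has $O(\sigma)$ reply records to send and $O(\sigma)$ to receive, and
Lemma~\ref{l:tools}(c) delivers them. \qed

\subsection{Reducing the number of vertices: Proof of Lemma~\ref{l:contract}}

We run Prim's algorithm for a few steps from every vertex and contract towards a small
set of centres, an idea used by Behnezhad et al.~\cite{BDELMS} in an adaptive model.
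To carry out the runs in $O(1)$ rounds, we enumerate tuples of vertex classes as
in~\cite{DLP}.

Let $k=\lceil\sqrt{\log n}\,\rceil$. The \emph{run} of $v$ starts from the tree
$\{v\}$ and repeatedly adds the lightest edge leaving the tree. It stops when the tree
has $k$ vertices or no edge leaves it. All its edges belong to $\MSF(H)$. A vertex has
fewer than $k$ edges inside the tree, so the run is determined by the lists $L(u)$ of
the $k$ lightest edges at the vertices $u$ that it visits. By Lemma~\ref{l:tools},
node $u$ can obtain $L(u)$.

Divide the vertices into $c=\lceil\log^2n\rceil$ classes by their residues modulo $c$.
There are at most $c^k=n^{o(1)}$ sets of $k$ classes, and we assign a separate node to
each. This node receives the lists of all vertices in its classes, which is at most
$k^2\lceil m/c\rceil=O(\sigma)$ records. It executes every run that stays inside its
classes and sends the result to the starting vertex. Each vertex sends and receives
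$n^{o(1)}$ records. A run meets at most $k$ classes, so every vertex learns its own
run.

A run with fewer than $k$ vertices is the MST of a whole component of $H$. We put its
edges in $F$ and delete the component. We apply Fact~\ref{f:names}, with $D=k$, to the
vertex sets of the remaining runs, and call the vertices $z(v)$ \emph{centres}. There
are $O(m/k^{1/3})=O(m/\log^{1/6}n)$ centres, and each remaining run contains one. Each
$v$ looks up the first centre $c(v)$ on its run, possibly $v$ itself. Let $F_0$
consist of the edges that the runs add up to the moment they reach their first centre.

We claim that $F_0$ contains no path between two centres. Let $H^+$ be the multigraph
obtained from $H$ by adding a path through all centres, with edges lighter than those
of $H$. Until a run reaches a centre, no added edge leaves its tree, so it is also a
run of Prim's algorithm in $H^+$. Hence $F_0\subseteq\MSF(H^+)$. The added path lies
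in $\MSF(H^+)$ as well, and the claim follows because a forest has no cycle.

Every $v$ is joined to $c(v)$ in $F_0$. By the claim, $u$ and $v$ therefore lie in the
same component of $F_0$ exactly when $c(u)=c(v)$. We add $F_0$ to $F$ and contract it
using Lemma~\ref{l:tools}(d). That is, we replace every endpoint $v$ by $c(v)$, delete
loops, keep the lightest of any parallel edges, and number the centres consecutively.
The result is $H'$. Since $F_0\subseteq\MSF(H)$, we have $\MSF(H)=F\cup\MSF(H')$. \qed

\section{Conclusions}

With bandwidth $O(\log n)$, the round complexity of MST in the congested clique is two
or three for randomized algorithms, and between two and four for deterministic ones.
The main open question is still whether two rounds suffice. In our two-round algorithm
with $k$ words per message, each of the $\log n$ levels contributes $O(n/k)$
candidates, while the last round has room for $O(kn)$. This is the source of the extra
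factor $\sqrt{\log n}$, and we do not know whether it is necessary.

An explicit construction of the sets in Fact~\ref{f:sets} would also be useful, as
would a one-bit algorithm with a small number of rounds.

\end{document}
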